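# How Many Short-Lists Are Needed to Mine a Preference from Superior and Inferior Examples?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user's preference can be mined interactively, by showing short-lists of objects and asking which objects on each list are superior and which are inferior. We determine how many lists this takes when the user labels every list completely and correctly. Let the preference be a strict partial order on $n$ objects whose width is at most a known bound $w$, and let each list hold at most $s$ objects, where $2\le s\le n$. The optimal expected number of lists, in the worst case, is
$$\Theta\Big(n\Big(\frac ws+\log w+\frac{\log n}{\log s}\Big)\Big).$$
A randomized polynomial-time method attains this bound. The optimal bound for sorting a partial order by pairwise comparisons is the case $s=2$. With no restriction on width or list length, the optimum is $(1+o(1))\,n\log_2 n$. The main tool is a structural theorem: every finite partial order has an antichain whose labels decide, for any hidden up-set, the membership of at least half of the objects.

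**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—*Data Mining*

**General Terms:** Algorithms, Theory

**Keywords:** Preferences, superior examples, inferior examples, skyline, query complexity

## 1. INTRODUCTION

Jiang, Pei, Lin, Cheung and Han [7] introduced the mining of preferences from superior and inferior examples. They motivate it by a dialogue. A realtor shows a short-list of homes. The customer marks a home as inferior if another home dominates it, and as superior otherwise. The realtor then prepares a new list, and so on. Their paper studies how to fit a preference to a given set of labels. It does not ask how the lists should be chosen, or how long the dialogue must last.

These questions are not settled by pairwise comparisons, which need $\binom n2$ lists for an arbitrary partial order on $n$ objects. A longer list returns more labels, but an inferior label does not name the dominating object. One domination on a list can therefore hide all the others.

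What can the realtor gain from longer lists? We answer this for every list length and every bound on the number of mutually incomparable objects, and make three contributions.

First, we prove three lower bounds. One of them measures the cost of hidden dominations, and holds however long the lists are. Second, we match all three with a single method. It first arranges the objects so that no object dominates an earlier one, and then recovers the dominations. Third, we find the leading constant for arbitrary preferences and unrestricted lists. Although there are $2^{\Theta(n^2)}$ preferences, $n\lceil\log_2 n\rceil$ lists always suffice, and this is asymptotically optimal.

Section 2 defines the problem, states the results and proves the lower bounds. Section 3 discusses related work. Sections 4 and 5 develop the two stages of the method. Section 6 concludes.

## 2. PROBLEM ANALYSIS

Logarithms are to base 2 unless written $\ln$. Table 1 collects the main notation.

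| Notation | Meaning |
|---|---|
| $\mathcal O$, $n$ | The set of objects and its size |
| $x\prec y$ | $x$ dominates $y$ |
| $w$ | A known upper bound on the width |
| $s$, $k$ | The maximum list length, and $k=\lfloor s/2\rfloor$ |
| ${\uparrow}A$ | The objects $x$ with $a\preceq x$ for some $a\in A$ |
| ${\downarrow}A$ | The objects $x$ with $x\preceq a$ for some $a\in A$ |

**Table 1: Notation.**

### 2.1 Preferences and Short-Lists

As in [7], a *preference* is a strict partial order $\prec$ on $\mathcal O$. A *chain* is a set of pairwise comparable objects, and an *antichain* is a set of pairwise incomparable objects. The *width* is the largest size of an antichain. By Dilworth's theorem [4], an order of width at most $w$ splits into at most $w$ chains. If the order is known, bipartite matching finds such a partition.

A set $F$ is an *up-set* if ${\uparrow}F=F$. A *linear extension* is an arrangement of the objects in which no object dominates an earlier one.

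A *short-list* is a set $L\subseteq\mathcal O$ with $|L|\le s$. The user labels $x\in L$ *inferior* if some object of $L$ dominates it, and *superior* otherwise. Thus the answer is the skyline of $L$. We assume that all labels are given and are correct.

**Example 1 (Hidden dominations).** Suppose we know that $c_1\prec c_2\prec c_3$, and wish to know which of these objects a fourth object $u$ dominates. On the list $\{u,c_1,c_2,c_3\}$, both $c_2$ and $c_3$ are inferior in any case. The list tells us no more than $\{u,c_1\}$ does. ∎

### 2.2 Problem Definition

**Problem 1 (Mining by short-lists).** *Given $\mathcal O$, $w$ and $s$, determine an unknown preference of width at most $w$ by showing adaptively chosen short-lists.*

A method may be randomized, but its output must always be correct. Let $Q(n,w,s)$ be the smallest achievable worst-case expected number of lists. Taking $w=n$ removes the restriction on width.

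**Theorem 1 (All widths and list lengths).** *Uniformly for $1\le w\le n$ and $2\le s\le n$,*
$$Q(n,w,s)=\Theta\Big(\frac{nw}{s}+n\log w+\frac{n\log n}{\log s}\Big).$$
*The upper bound is attained in expected polynomial time.*

**Theorem 2 (Arbitrary preferences).** *A deterministic polynomial-time method learns any preference with $n\lceil\log n\rceil+O(n^2/s)$ lists. For $s=n$, at most $n\lceil\log n\rceil$ lists suffice. Conversely, for every $s$,*
$$Q(n,n,s)\ge n\log n-n\log\log n-O(n).$$

In particular, $Q(n,n,s)=(1+o(1))\,n\log n$ whenever $s=\omega(n/\log n)$. Theorem 1 also gives $Q(n,w,n)=\Theta(n\log 2w)$.

In [7], the preference is composed from determined and undetermined attributes. Our upper bounds apply to the dominance relation of every such composition. Our lower bounds already hold for one undetermined attribute on which all objects differ.

### 2.3 Lower Bounds

We use the standard decision-tree bound. Suppose that a family contains $M$ preferences, and that each list has at most $b$ possible answers within the family. By Kraft's inequality, a correct deterministic method uses at least $\log M/\log b$ lists on average over the family. Averaging over random choices extends this to randomized methods.

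**Theorem 3.** *We have $Q(n,w,s)\ge\log(n!)/\log s$. For $w\ge2$, we also have*
$$Q(n,w,s)\ge\frac{nw}{12s}\qquad\text{and}\qquad Q(n,w,s)\ge\frac n8\log w.$$
*The last two bounds hold even if a linear extension is given.*

**Proof.** There are $n!$ total orders, and on them a list has at most $s$ answers. This gives the first bound.

For the others, let $t=\lfloor w/2\rfloor$. Form $r=\lfloor n/2t\rfloor\ge n/4t$ blocks of $2t$ objects, followed by a fixed chain holding the remaining objects. Every object dominates all objects in later parts. Both families below have width at most $w$ and a common linear extension.

In the first family, each block has two antichains of size $t$, with arbitrary dominations from the first to the second. Then $\log M=rt^2\ge nw/12$, and $b\le2^s$.

In the second family, each block has an antichain $A$ of size $t$ and a chain $C$ of size $t$. Each object of $A$ dominates an arbitrary, possibly empty, final segment of $C$. Then
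$$\log M=rt\log(t+1)\ge(n/8)\log w.$$
Given a list, consider the first part that it meets. Listed objects in later parts are inferior. If the first part is a block, its listed objects of $A$ are superior, and all its listed objects of $C$ except the best are inferior. So at most one label is uncertain, and $b\le2$. ∎

These bounds give the lower bound of Theorem 1. When $w=1$, the term $n/s$ is absorbed by $n\log n/\log s$.

For Theorem 2, use a single block of the second kind, with $|C|=\lceil n/\log n\rceil$ and $|A|=n-|C|$. Again $b\le2$, and
$$\log M=|A|\log(|C|+1)\ge n\log n-n\log\log n-O(n).$$

## 3. RELATED WORK

Jiang et al. [7] show that fitting attribute preferences to given examples is NP-complete, and give greedy methods. Mindolin and Chomicki [11] use such examples to learn the relative importance of attributes. Both works take the examples as input.

The closest work is on sorting partial orders by pairwise comparisons, begun by Faigle and Turán [5]. Daskalakis, Karp, Mossel, Riesenfeld and Verbin [3] proved the optimal bound $\Theta(n(w+\log n))$, which is the case $s=2$ of Theorem 1. We borrow three ideas from [3]: a three-way quicksort for linear extensions, the charging of incomparable pivots to an antichain, and amortization along a chain partition. Finding a linear extension first and inserting objects afterwards is also the plan of Jiang, Wang, Zhang and Zhang [8]. These methods compare two objects at a time.

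At the other extreme, $w=1$, an $s$-ary tournament gives the familiar $O(n\log n/\log s)$ bound. Ranking from noisy winners of subsets is studied by Saha and Gopalan [12]. There, too, the target is a total order.

Linial and Saks [10] show how to identify a hidden up-set by testing one object at a time, with a number of tests logarithmic in the number of up-sets. We test an antichain at a time, and obtain a number of rounds logarithmic in the number of *objects*. The proof uses the entropy program of Kahn and Kim [9], in the interval form of Cardinal et al. [2]. We are not aware of an earlier statement of the resulting Theorem 5.

The counting in Lemma 4 follows the analysis of random pivots by Ailon, Charikar and Newman [1].

## 4. FINDING A LINEAR EXTENSION

We maintain a sequence of *cells* that partition $\mathcal O$, such that no object dominates an object of an earlier cell. Initially $\mathcal O$ is the only cell. Once all cells are singletons, we have a linear extension.

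A cell $X$ with $|X|\le s$ can be finished by *peeling*: show it, remove the superior objects, and repeat. This takes at most $|X|-1$ lists.

Larger cells are refined in two steps. The first makes comparable pairs rare within each cell. The second breaks such sparse cells into small ones.

### 4.1 Identifying Dominators in Batches

An inferior label does not name a dominator. For a batch of objects, however, we can name one at constant amortized cost.

**Lemma 1 (Last dominators).** *Let $r_1,\dots,r_m$ be objects, with repetitions allowed and $m\le k$. Let $B$ be a set of other objects. Define $g(x)$ as the largest $i$ with $r_i\prec x$, or $0$ if there is none. Then $g$ can be found on $B$ with at most $2|B|+m$ lists.*

**Proof.** Divide $B$ into batches of at most $k$ objects. For each batch, run stages $i=0,\dots,m-1$. In stage $i$, show the remaining batch together with $r_{i+1},\dots,r_m$. Assign the value $i$ to the superior batch objects and remove them. Repeat until no batch object is superior. Objects left after the last stage receive the value $m$.

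Suppose that all remaining objects have $g\ge i$ when stage $i$ begins. Those with $g>i$ are never superior during the stage. If an object $x$ with $g(x)=i$ remains, some superior object $z$ satisfies $z\preceq x$. This $z$ is not among $r_{i+1},\dots,r_m$, so it belongs to the batch. Hence stage $i$ removes exactly the objects with $g=i$.

Each list removes an object or ends a stage. The total is at most $|B|+m\lceil|B|/k\rceil\le2|B|+m$. ∎

### 4.2 The Splitting Step

Let $X$ be a cell with $|X|>s$, and put $m=\lfloor\sqrt s\rfloor\le k$.

1. Draw $x_1,\dots,x_m$ independently and uniformly from $X$, and compare all pairs of them.
2. Insert them one by one into an initially empty sequence. Place $x_t$ immediately after the last entry that dominates it, or at the front if there is none.
3. Find $g$ on $X$ for the resulting sequence, using Lemma 1 for the objects not drawn. Replace $X$ by the classes $g=0,g=1,\dots,g=m$, in that order.

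This takes $O(|X|)$ lists. It preserves the cell invariant, because $x\prec y$ implies $g(x)\le g(y)$.

**Lemma 2.** *The expected number of comparable pairs that share a class is at most $\frac{20}{\sqrt m}\binom{|X|}2$.*

**Proof.** After $t$ insertions, classify the objects of $X$ by their last dominating entry, with one class for those that have none. Let $e_t$ count the comparable pairs that share a class.

Consider the insertion of $x=x_{t+1}$. It can affect only objects $y$ with $x\prec y$. Every dominator of $x$ also dominates such a $y$. So the last dominating entry of $y$ changes exactly when $x$ and $y$ were in the same class, and it then becomes the new entry. In that case we say that $y$ *moves*.

Each insertion therefore refines the classification, and $e_t$ is nonincreasing. Conditional on the first $t$ draws, the expected number of objects that move next is $e_t/|X|$.

If $y$ moves at times $t_1<t_2<\cdots$, then $x_{t_1}\prec x_{t_2}\prec\cdots$. Thus each object moves at most $\Lambda$ times, where $\Lambda$ is the greatest length of a $\prec$-increasing subsequence of the draws. By symmetry and a union bound,
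$$\Pr[\Lambda\ge h]\le\binom mh\frac1{h!}\le\Big(\frac{e^2m}{h^2}\Big)^h\le2^{-h}\qquad(h\ge4\sqrt m).$$
Hence $\mathbb E\Lambda\le5\sqrt m$. Counting moves gives
$$\frac{m\,\mathbb Ee_m}{|X|}\le\sum_{t=0}^{m-1}\frac{\mathbb Ee_t}{|X|}\le5\sqrt m\,|X|.$$
The claim follows from $|X|^2\le4\binom{|X|}2$. ∎

### 4.3 The Pivoting Step

Let $Y=Y_1$ be a cell. While $Y_j$ is nonempty, choose a uniformly random *pivot* $p_j\in Y_j$ and put
$$D_j=\{y\in Y_j:y\prec p_j\},\qquad U_j=\{y\in Y_j:p_j\prec y\}.$$
Let $Y_{j+1}$ consist of the other objects of $Y_j$, namely those incomparable with $p_j$. If there are $J$ pivots, replace $Y$ by
$$D_1,\{p_1\},D_2,\{p_2\},\dots,D_J,\{p_J\},U_J,\dots,U_1.$$
Transitivity shows that the cell invariant is preserved. The pivots form an antichain. Define $j(y)$ by $y\in D_{j(y)}\cup\{p_{j(y)}\}\cup U_{j(y)}$. We say that $y$ *passes* the $j(y)-1$ earlier pivots.

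**Lemma 3.** *The step can be performed with at most $3|Y|+\sum_{y\in Y}(j(y)-1)/k$ lists.*

**Proof.** Scan $Y$ in uniformly random order, and group the pivots found so far into consecutive blocks of $k$. Show the current object $y$ with one block after another, until some listed object is inferior.

If this never happens, $y$ is the next pivot. This gives the required distribution of pivots. Otherwise, the block at which we stop contains $p_{j(y)}$. Since the block is an antichain, exactly one of two cases occurs.

* Some pivots are inferior. They are exactly the pivots of the block that are comparable with $y$, and the first is $p_{j(y)}$.
* The object $y$ is inferior. We set it aside with this block.

The scan uses at most $1+(j(y)-1)/k$ lists for $y$. Afterwards, apply Lemma 1 to each block, in reverse order, and the objects set aside with it. This finds their first dominating pivots, with at most $2|Y|$ lists in total. ∎

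**Lemma 4.** *Suppose $Y$ contains $e(Y)$ comparable pairs. The expected number of pairs that share a new cell is at most $\min\{e(Y),\frac23\binom{|Y|}2\}$.*

**Proof.** A pair in $Y_j$ *leaves* at step $j$ if it is not contained in $Y_{j+1}$. It is *kept* if it lies inside $D_j$ or inside $U_j$. Every pair leaves exactly once, and we must count the kept pairs. Condition on $Y_j$, and let $N=|Y_j|$.

Let $d(v)$ be the number of other objects in $Y_j$ comparable with $v$. At most $d(p_j)^2/2$ pairs are kept. The number of comparable pairs that leave is at least half the sum of $d(v)$ over the objects $v\in D_j\cup U_j$. Both expressions have expectation $\sum_vd(v)^2/(2N)$. Summing over $j$ gives the bound $e(Y)$.

Next, let $T$ count the triples in $Y_j$ with a member that dominates both others or is dominated by both. A triple has at most two such members, so the expected number of kept pairs is at most $2T/N$. In each of these triples, choosing any member as pivot makes the opposite pair leave. So the expected number of leaving pairs is at least $3T/N$. Summing over $j$ gives the second bound. ∎

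### 4.4 Combining the Steps

**Theorem 4.** *A linear extension can be found with an expected $O(nw/s+n\log n/\log s)$ lists.*

**Proof.** In each round, peel the cells of size at most $s$. Split each larger cell, and apply the pivoting step to every resulting class.

By Lemmas 2 and 4, a round multiplies the expected number of pairs sharing a cell by at most
$$\rho=\min\{2/3,\ 20/\sqrt m\}.$$
Note that $\log(1/\rho)=\Omega(\log s)$. The probability that more than $i$ rounds are needed is at most $n^2\rho^i$. So the expected number of rounds is $O(\log n/\log s)$.

A round costs $O(n)$ lists, plus $1/k$ for each time an object passes a pivot. A pivot passed by $y$ is incomparable with the later pivots of that step, and with every object in the next cell of $y$. Therefore all pivots that $y$ ever passes form an antichain. There are at most $w$ of them, so these charges total at most $nw/k$. ∎

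## 5. RECOVERING THE DOMINATIONS

Let $o_1,\dots,o_n$ be a linear extension. We process it backwards. When we reach $o_i$, the preference on $X_i=\{o_{i+1},\dots,o_n\}$ is known. It remains to find the up-set
$$F_i=\{x\in X_i:o_i\prec x\}.$$

If $A\subseteq X_i$ is an antichain, showing it together with $o_i$ reveals $A\cap F_i$, which is the set of inferior members of $A$. We call this *probing* $A$. It takes $\lceil|A|/(s-1)\rceil$ lists.

A binary search on each chain of a chain partition cannot simply be run in parallel, since the midpoints may dominate one another. We need an antichain that acts as a midpoint of the whole order.

### 5.1 Median Antichains

**Theorem 5 (Median antichain).** *Let $X$ be a nonempty finite partial order with positive rational weights $\mu$. There is an antichain $A$ such that, for every $A'\subseteq A$,*
$$\mu\big({\uparrow}A'\cup{\downarrow}(A\setminus A')\big)\ge\tfrac12\mu(X).$$
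*Such an antichain can be computed in polynomial time.*

**Proof.** Scale the weights to integers, and put
$$M=\mu(X),\qquad N=|X|,\qquad\gamma=\frac1{8M},\qquad\varepsilon=\frac\gamma{2N+1}.$$
Let $K$ be the polytope of nonnegative vectors $\ell$ on $X$ whose sum $\ell(C)$ is at most 1 on every chain $C$. Choose a positive $\ell\in K$ that maximizes
$$\Phi(\ell)=\frac1M\sum_x\mu(x)\ln\ell(x)$$
to within an additive error $\varepsilon\gamma$.

*Construction.* Let $\beta(x)$ be the largest value of $\ell(C)$ over chains whose worst object is $x$. Assign to $x$ the interval
$$I(x)=(\beta(x)-\ell(x),\ \beta(x))\subseteq(0,1).$$
If $x\prec y$, then $I(x)$ lies to the left of $I(y)$. There are at most $2N$ endpoints, so some $\tau\in[\frac12-\gamma,\frac12+\gamma]$ is at distance at least $\varepsilon$ from all of them. The set $A=\{x:\tau\in I(x)\}$ is an antichain.

*Correctness.* Fix $A'\subseteq A$, and let $Z$ be the complement of ${\uparrow}A'\cup{\downarrow}(A\setminus A')$. Consider a chain $C$.

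* If $C$ contains an object $a\in A$, then $C\cap Z$ lies strictly on one side of $a$. Its intervals are disjoint and lie on one side of $\tau$. So $\ell(C\cap Z)\le\frac12+\gamma$.
* If $C$ misses $A$, its intervals avoid $(\tau-\varepsilon,\tau+\varepsilon)$. So $\ell(C)\le1-2\varepsilon$.

It follows that $K$ contains the vector
$$\ell'(x)=\ell(x)\,\frac{1+\varepsilon\mathbf 1_Z(x)}{1+\varepsilon(\frac12+\gamma)}.$$
Put $z=\mu(Z)/M$. The choice of $\ell$ gives
$$\varepsilon\gamma\ge\Phi(\ell')-\Phi(\ell)\ge\frac{z\varepsilon}{1+\varepsilon}-\varepsilon\Big(\frac12+\gamma\Big).$$
Hence $z\le(1+\varepsilon)(\frac12+2\gamma)\le\frac12+3\gamma$, that is, $\mu(Z)\le M/2+3/8$. Since $\mu(Z)$ and $M$ are integers, $\mu(Z)\le M/2$.

*Running time.* At the maximum of $\Phi$, differentiating toward the unit vector of $x$ gives $\ell(x)\ge\mu(x)/M$. We may therefore impose $\ell(x)\ge1/(2M)$, which bounds the gradient. A longest-path computation separates over $K$. The ellipsoid method [6] then maximizes the concave function $\Phi$ to the required accuracy in time polynomial in $N$ and $\log M$. ∎

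On a chain with unit weights, $A$ consists of an ordinary median. Chains also show that the constant $\frac12$ cannot be improved.

### 5.2 Searching for an Up-Set

Let $X$ be a set on which the preference is known, let $u\notin X$, and let $F=\{x\in X:u\prec x\}$.

A *search round* probes a median antichain $A$ of the objects still undecided. It then marks ${\uparrow}(A\cap F)$ as inside $F$, and ${\downarrow}(A\setminus F)$ as outside. Each round removes at least half of the undecided weight.

**Lemma 5.** *If $|X|=N$, then $F$ can be found in at most $\lceil\log(N+1)\rceil$ rounds, with at most $\lceil\log(N+1)\rceil+2N/(s-1)$ lists. If $s>N$, each round takes one list.*

**Proof.** Use unit weights. After $t$ rounds, at most $N/2^t$ objects are undecided. The probed antichains therefore have total size at most $2N$. ∎

For Theorem 1 we need a search whose cost does not depend on $N$.

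**Lemma 6 (Search from a known part).** *Suppose $X$ has width at most $w$, and an up-set $G\subseteq F$ is known. Put $D=w+|F\setminus G|$. Then $F$ can be found with $O(D/s+\log2D)$ lists, without knowing $D$.*

**Proof.** Partition $X\setminus G$ into at most $w$ chains. Number each chain from its worst object, and give its $d$-th object the weight $1/d^2$. The total weight is less than $2w\le2D$. Run search rounds on $X\setminus G$ with these weights.

The set $F$ contains exactly the first $\Delta_j$ objects of chain $j$, for some numbers with $\sum_j(\Delta_j+1)\le D$. Call a chain *active* if it has an undecided object. If the object numbered $\Delta_j+1$ has been marked as outside $F$, so have all objects with higher numbers. Thus an active chain has an undecided object of weight at least $(\Delta_j+1)^{-2}$.

Suppose $r_t>0$ chains are active after $t$ rounds. At least half of them satisfy $\Delta_j+1\le2D/r_t$. Comparing the two bounds on the undecided weight gives
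$$\frac{r_t}2\Big(\frac{r_t}{2D}\Big)^2\le\frac{2D}{2^t},\qquad\text{so}\qquad r_t\le3D\,2^{-t/3}.$$
The search therefore ends after $O(\log2D)$ rounds. An antichain has at most one object in each active chain, so the probed antichains have total size at most $\sum_tr_t=O(D)$. ∎

### 5.3 Inserting the Objects

**Theorem 6.** *Given a linear extension, the preference can be found deterministically, in polynomial time, with $O(nw/s+n\log2w)$ lists.*

**Proof.** To find $F_i$, run phases with $T=w,2w,4w,\dots$ until one succeeds. A phase has two parts.

1. By Lemma 5, find the members of $F_i$ among $o_{i+1},\dots,o_{\min(i+T,n)}$. Let $G$ be the up-set that they generate in $X_i$.
2. Run the search of Lemma 6 from $G$. Abandon it if it exceeds the number of lists guaranteed for $D\le2T$.

A completed search always returns $F_i$. The phase with $T=2^hw$ costs
$$O(T/s+\log2T)=O\big(2^h(w/s+\log2w)\big).$$

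For the analysis, fix a partition of $\mathcal O$ into at most $w$ chains. Let $o_{i'}$ be the next object after $o_i$ on its chain. If there is none, put $i'=n+1$ and $F_{n+1}=\emptyset$. In both cases $F_{i'}\subseteq F_i$. Define
$$T_i=(i'-i)+|F_i|-|F_{i'}|.$$

Suppose $T\ge T_i$. Part 1 finds $o_{i'}$ if it exists, so $G\supseteq F_{i'}$. Then $|F_i\setminus G|\le T$, and the phase succeeds. Summing the geometric phase costs, $F_i$ takes
$$O\big((1+T_i/w)(w/s+\log2w)\big)$$
lists.

Along each chain, the sum of the $T_i$ telescopes to at most $2n$. Hence $\sum_iT_i\le2nw$, and the bound follows. ∎

For $w\ge2$, Theorem 3 shows that Theorem 6 is itself optimal.

### 5.4 Proofs of the Main Theorems

**Proof of Theorem 1.** The lower bound was proved in Section 2.3. For the upper bound, apply Theorem 4 and then Theorem 6. The extra $O(n)$ term is absorbed because $\log n/\log s\ge1$. Every step takes polynomial time. ∎

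**Proof of Theorem 2.** The lower bound was proved in Section 2.3.

If $s=n$, peeling gives a linear extension with at most $n-1$ lists. By Lemma 5, the sets $F_i$ take at most
$$\sum_{j=2}^n\lceil\log j\rceil=n\lceil\log n\rceil-2^{\lceil\log n\rceil}+1$$
further lists. The total is at most $n\lceil\log n\rceil$.

For general $s$, build a linear extension by adding $k$ objects at a time. Cut the current sequence into blocks of $k$, and apply Lemma 1 to each block. With $O(n)$ lists, this finds the last dominator of each new object in the sequence. Insert each new object immediately after that dominator, or at the front if there is none. Order new objects that land in the same place according to a peeling of the batch.

The result is again a linear extension. Indeed, all old dominators of a new object $x$ precede it. An old object dominated by $x$ is also dominated by the last dominator of $x$, if there is one, and so follows $x$. If $x\prec y$ are both new, then $y$ lands no earlier than $x$, and peeling orders ties correctly.

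The $\lceil n/k\rceil$ batches take $O(n^2/s)$ lists. Lemma 5 then finds all the sets $F_i$ with $n\lceil\log n\rceil+O(n^2/s)$ lists. ∎

## 6. CONCLUSIONS

We determined, up to constant factors, how many completely and correctly labeled short-lists are needed to learn a preference, for every width bound and every list length. The three terms have separate causes. Recording the relations among nearly tied objects costs $nw/s$. Ordering the objects costs $n\log n/\log s$. Dominations that hide one another cost $n\log w$, and longer lists cannot remove this cost.

Several questions remain open. We do not know whether the bound of Theorem 1 can be attained deterministically for all parameters; only Theorem 4 uses randomness. The bounds of Theorem 2 for $s=n$ differ by $O(n\log\log n)$. Finally, our results are worst-case over data sets, and objects that share many attribute values may need fewer lists.
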